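\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CONGEST}{\mathcal{CONGEST}}
\newcommand{\LOCAL}{\mathcal{LOCAL}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\nxt}{\mathrm{next}}

\begin{document}
\title{Constant-Time Distributed Backup Placement:\\ Additive Error One under Bounded Growth, and Constant Approximation beyond Bounded Neighborhood Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Backup Placement problem every vertex of a network selects a neighbor, and the load, which is the largest number of vertices that select the same vertex, should be small. Let $t$ be the optimum load. Barenboim and Oren showed that in graphs of neighborhood independence $c$, load $2c+1$ can be achieved in $O(1)$ rounds of the $\CONGEST$ model, and they later reduced the load to $c$. We improve on these results in two directions. Both of our algorithms are deterministic and run in $O(1)$ $\CONGEST$ rounds.

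First, in graphs of bounded growth, with any fixed polynomial or subexponential growth function, we obtain load at most $t+1$. These graphs include unit disk graphs and bounded disk graphs, the standard models of wireless networks. The additive error is the best possible, since load $t$ requires $\Omega(n)$ rounds already on paths. Second, we define the depth-$h$ independence of a graph, which equals the neighborhood independence for $h=1$ and is non-increasing in $h$. We obtain a constant approximation whenever $h$ and the depth-$h$ independence are constant.

We also show that an $\alpha$-approximation on trees, for $\alpha\ge 2$, requires $\Omega(\log n/\log\alpha)$ rounds, even with randomization. For constant $\alpha$ this raises the lower bound $\Omega(\sqrt{\log n/\log\log n})$ of Barenboim and Oren to a tight $\Omega(\log n)$. Together, the last two results determine which subgraph-closed families admit a constant approximation in constant time.
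\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be an $n$-vertex network without isolated vertices. In a \emph{backup placement}, every vertex selects one neighbor to store a copy of its data. The \emph{load} of a vertex is the number of vertices that select it, and the load of the placement is the largest load of a vertex. Throughout the paper, $t$ is the smallest load of a placement in $G$, and an \emph{$\alpha$-backup placement} is one of load at most $\alpha t$. For example, $t=1$ if $G$ has a perfect matching, and $t=n-1$ if $G$ is a star. We work in the synchronous $\CONGEST$ model, where vertices have distinct IDs of $O(\log n)$ bits, and each edge carries $O(\log n)$ bits per round. The $\LOCAL$ model is the same, but with no limit on message size.

The distributed problem is due to Halld\'orsson, K\"ohler, Patt-Shamir and Rawitz \cite{HKPR}, who gave a randomized $O(\log n/\log\log n)$-approximation in polylogarithmic time. Assadi, Bernstein and Langley \cite{ABL} obtained a randomized $O(1)$-approximation in $O(\log^5 n)$ $\CONGEST$ rounds, or $O(\log^3 n)$ $\LOCAL$ rounds. Subsequent work on general graphs treats more general objectives and costs, again in the polylogarithmic regime \cite{ALPZ,BGW}.

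Barenboim and Oren \cite{BO1} discovered that in many dense networks the problem is local in the sense of Naor and Stockmeyer \cite{NS}. They achieved load $2c+1$ in $O(1)$ rounds in graphs of \emph{neighborhood independence} $c$, where no vertex has more than $c$ pairwise non-adjacent neighbors. In \cite{BO2} they improved this to load $c$ in one round, which is, to our knowledge, the best previous constant-time guarantee. These bounds do not depend on $t$. Thus in a unit disk graph they give a $5$-approximation, and in networks with different transmission ranges the ratio grows with the spread of the ranges. Two questions arise. How close to the optimum can a constant-time algorithm get in such networks? And is bounded neighborhood independence needed for a constant approximation in constant time?

Our main result settles the first question. A graph has \emph{growth $f$} if, for every $r$, each independent set within a ball of radius $r$ has at most $f(r)$ vertices. We speak of \emph{bounded growth} when $f$ is a fixed non-decreasing function with $f(r)=2^{o(r)}$; this covers the usual case of a polynomial $f$ \cite{SW}. The degrees of such graphs may be arbitrarily large. We show that \emph{in graphs of bounded growth, load at most $t+1$ can be achieved deterministically in $O(1)$ $\CONGEST$ rounds} (Theorem \ref{thm:growth}). Removing the last unit of load takes $\Omega(n)$ rounds (Lemma \ref{lem:exact}). Some restriction on growth is necessary: for constant $c\ge3$, any ratio below $c/2$ on all graphs of neighborhood independence $c$ takes $\Omega(\log n)$ rounds (Theorem \ref{thm:lower}).

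The answer to the second question is negative. Bounded neighborhood independence forbids a single large induced star, but it suffices to forbid a \emph{tree} of such stars. In Section \ref{sec:depth} we define the \emph{depth-$h$ independence} $c_h(G)$, where $c_1(G)$ is the neighborhood independence and $c_1(G)\ge c_2(G)\ge\cdots$. We show that \emph{if $c_h(G)\le c$, then an $O(hc)$-backup placement can be computed deterministically in $O(h(c+1)^{h-1})$ $\CONGEST$ rounds}, given $c$, $h$ and a polynomial bound on $n$ (Theorem \ref{thm:depth}). The case $h=1$ recovers the theorem of \cite{BO1} up to a constant factor. Larger values of $h$ cover, for example, dense networks with scattered hubs of unbounded independence, and all graphs of bounded pathwidth. For families closed under subgraphs our condition is also necessary, and where it fails, a constant approximation requires $\Omega(\log n)$ rounds (Corollary \ref{cor:dichotomy}). In particular, the $O(\log n)$ running time obtained in \cite{BO1} for graphs of constant arboricity is optimal. Table \ref{tab} lists these results.

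\begin{table}[ht]
\centering\small
\begin{tabular}{|p{4.1cm}|p{5.7cm}|p{5cm}|}
\hline
Topology & Previous result & This paper\\ \hline
Unit disk graphs & load $5$, one round \cite{BO2} & load $t+1$, $O(1)$ rounds\\ \hline
Bounded growth $f$ & load $f(1)$, one round \cite{BO2} & load $t+1$, $O(1)$ rounds\\ \hline
Constant $c_h$, constant $h\ge2$ & load $O(t)$, $O(\log^5 n)$ rounds, randomized, as in general graphs \cite{ABL} & load $O(t)$, $O(1)$ rounds\\ \hline
Trees, load $O(t)$ & $O(\log n)$ and $\Omega(\sqrt{\log n/\log\log n})$ rounds \cite{BO1} & $\Omega(\log n)$ rounds, also for randomized algorithms\\ \hline
\end{tabular}
\caption{Backup placement in the $\CONGEST$ model. Results are deterministic unless marked.}
\label{tab}
\end{table}

\subsection{Our Upper-Bound Techniques}
Algorithms for graphs of bounded growth usually begin by clustering around a maximal independent set. This takes $\Omega(\log^* n)$ rounds \cite{Lin}, so it is not available to us. Instead, we treat vertices of small and large degree separately. For the former we use the distributed Hall method of Brandt, Maus, Narayanan, Schager and Uitto \cite{BMNSU}, in a capacitated form like that of Bourreau and Brandt \cite{BB}.

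The main difficulty lies with the vertices of large degree. For these we iterate the rule of \cite{BO2}, by which a vertex turns to its next neighbor in the cyclic order of IDs, but we let each vertex accept only one proposal. A constant number of iterations may leave many vertices without a backup. Each of them, however, has many neighbors that do have backups, all lying on one arc of the ID circle. The arcs orient the conflicts over these neighbors so that the out-degree is bounded \emph{independently of the number of iterations}. This lets us give every remaining vertex many private neighbors in constant time. If one of them has spare capacity, the vertex selects it. Otherwise, bounded growth provides an edge along which an existing backup can be moved to make room.

For bounded depth-$h$ independence we use the same iteration with a larger capacity, followed by a greedy assignment in $h$ epochs. In both parts, a vertex that is rejected too often yields a forbidden tree of stars. The epochs resemble the layers in the analysis of greedy online assignment by Azar, Naor and Rom \cite{ANR}. As in \cite{BO1}, we handle the unknown value $t$ by trying all powers of two in parallel.

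\subsection{Our Lower-Bound Techniques}
If every edge of a tree is subdivided, the selections of the subdividing vertices orient the original tree. A vertex that does not see any leaf has no reason to prefer either direction, although a perfect matching may exist. This simple argument replaces the reduction from vertex cover in \cite{BO1}. The underlying hardness of orienting trees is well known; compare the lower bound of Barenboim and Elkin \cite{BE} for forest decompositions.

\subsection{Consequences for Wireless Networks}
Consider nodes in the plane such that nodes at distance at most $1$ are adjacent, nodes at distance more than a constant $\rho$ are not, and the other pairs are arbitrary. This covers unit disk graphs and bounded disk graphs. By a packing argument, such a network has growth $f(r)\le(2\rho r+1)^2$. Hence we obtain load $t+1\le 2t$ for every constant $\rho$, and the nodes need no coordinates or distances. The number of rounds does not depend on $n$ or on the degrees, but it is a large constant, and we have not tried to reduce it.

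\section{Partial Backup Placement in Dense Graphs}
\label{sec:propose}
We first describe a procedure that both of our algorithms use. In a partial placement, a vertex is \emph{served} if it has selected a neighbor, and it is then a \emph{client} of that neighbor. Two vertices that select each other are \emph{paired}. We write $B(v,r)$ for the set of vertices at distance at most $r$ from $v$. For the analysis we fix an optimal placement $\opt:V\to V$. Note that $|\opt(Y)|\ge |Y|/t$ for every $Y\subseteq V$.

Arrange all vertices on a circle, clockwise by increasing ID, and let $v\in W\subseteq V$. If $v$ has a neighbor in $W$, let $\nxt_W(v)$ be the first such neighbor clockwise from $v$. The \emph{arc} $A_W(v)$ consists of all vertices of $V$ that follow $v$ on the circle, up to and including $\nxt_W(v)$. If $v$ has no neighbor in $W$, let $A_W(v)=V\setminus\{v\}$. The following is a slight extension of the observation behind \cite{BO2}.

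\begin{lemma}\label{lem:arc}
For all $W\subseteq V$ and $u\in V$, the set $\{v\in W: u\in A_W(v)\}$ is independent.
\end{lemma}
\begin{proof}
If $v,v'\in W$ are adjacent, then $A_W(v)$ lies in the clockwise interval $(v,v']$, and $A_W(v')$ lies in $(v',v]$. These intervals are disjoint.
\end{proof}
In particular, the placement $v\mapsto\nxt_V(v)$ shows that $t$ is at most the neighborhood independence.

The procedure is given a set $W$ of unserved vertices of load $0$, a capacity $m\geq1$, and a number of phases $T$. It is stated in Algorithm \ref{alg:propose}, and takes $O(T)$ $\CONGEST$ rounds.

\begin{algorithm}[H]
\caption{Partial placement by proposals}\label{alg:propose}
\begin{algorithmic}[1]
\Procedure{Propose}{$W,m,T$}
\For{phase $i=1,\dots,T$}
\State Each $v\in W$ that has a neighbor in $W$ proposes to $p_i(v)=\nxt_W(v)$.
\State A vertex with $q$ proposals accepts $\min(q,m)$ of them. The accepted vertices select it.
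\State A vertex that accepted a proposal, but was itself rejected, selects a vertex it accepted.
\State All served vertices leave $W$.
\EndFor
\State \Return the set $R$ of vertices that remain in $W$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:propose}
Procedure \textsc{Propose} has the following properties.
\begin{enumerate}
\item[(a)] The vertices that propose to the same vertex $u$ in a phase are independent. If there is at least one of them, then $u$ is served and leaves $W$ in that phase.
\item[(b)] Only vertices of the input set receive load, and all that do are served. Their load is at most $m+1$, with equality only for paired vertices.
\item[(c)] Every $v\in R$ of degree at least $T$ has at least $T$ neighbors in $A_R(v)\setminus R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Lemma \ref{lem:arc} and lines 4--6. For (b), a vertex can gain clients only in the phase in which it leaves $W$. It gains at most $m$ in line 4. In line 5 it can be selected only by the vertex that accepted it, and then the two are paired.

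For (c), if $v$ has no neighbor in $R$, all its neighbors qualify. Otherwise $v$ proposed in every phase. By (a), the vertices $p_1(v),\dots,p_T(v)$ are distinct and lie outside $R$. Since $R\subseteq W$ at all times, none of them comes after $\nxt_R(v)$ clockwise from $v$. So they all lie in $A_R(v)$.
\end{proof}

\section{Backup Placement with Local Hall Structures}
\label{sec:hall}
Next we show how to serve a set $X\subseteq V$ that has few vertices in every ball. The method, including the rule for combining local solutions, is that of \cite{BMNSU,BB}. We give complete proofs because we need a version in which the load is compared with the unknown optimum $t$.

Let $G_X$ be the subgraph formed by the edges with an endpoint in $X$. For $S\subseteq V$, let $N_X(S)$ be the set of vertices of $X$ with a neighbor in $S$. A \emph{structure} is a pair $(S,\pi)$, where $\pi$ maps every vertex of $N_X(S)$ to one of its neighbors in $S$. It \emph{covers} the vertices of $N_X(S)$, and its \emph{cost} is $\max_{s\in S}|\pi^{-1}(s)|$, or $0$ if $S=\emptyset$. It is \emph{$r$-local} if $S$ lies in some ball of radius $2r$ of $G_X$. We order all structures by increasing cost, and break ties lexicographically by their descriptions in terms of IDs.

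In Procedure \textsc{Hall-BP}$(X,r)$, each $x\in X$ learns its ball of radius $4r+2$ in $G_X$. This determines all $r$-local structures that cover $x$. Then $x$ takes the first of them, $(S,\pi)$, and selects $\pi(x)$.

\begin{lemma}\label{lem:exists}
Let $K\ge t$ and $r\ge1$ be integers. If $v\in X$ and $|X\cap B(v,2r)|\le (K/t)^r$, then $v$ is covered by an $r$-local structure of cost at most $K$.
\end{lemma}
\begin{proof}
Let $D$ be the ball of radius $2r$ around $v$ in $G_X$. Among the structures $(S,\pi)$ of cost at most $K$ with $S\subseteq D$, take one with $S$ maximal, and let $Y=X\setminus N_X(S)$. We claim that
\begin{equation}\label{eq:expand}
|N_Y(A)|>K|A|\qquad\text{for every nonempty } A\subseteq D\setminus S.
\end{equation}
Otherwise, let $A$ be a minimal counterexample. Let $\emptyset\ne Z\subseteq N_Y(A)$, and let $A'\neq\emptyset$ be the set of neighbors of $Z$ in $A$. By minimality, $|N_Y(A\setminus A')|\ge K|A\setminus A'|$. As $Z$ is disjoint from $N_Y(A\setminus A')$,
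\[
|Z|\le K|A|-K|A\setminus A'|=K|A'|.
\]
By Hall's theorem, the vertices of $N_Y(A)$ can be assigned to neighbors in $A$ with load at most $K$. This extends the structure to $S\cup A$, contradicting maximality. So (\ref{eq:expand}) holds.

Suppose that $v\in Y$. Put $Y_0=\{v\}$ and $Y_{i+1}=N_Y(\opt(Y_i))$. The set $Y_i$ lies within distance $2i$ of $v$ in $G_X$, and has no neighbor in $S$. Thus $\opt(Y_i)\subseteq D\setminus S$ for $i<r$, and (\ref{eq:expand}) gives, inductively, $|Y_{i+1}|>K|\opt(Y_i)|\ge (K/t)|Y_i|$. Hence $|Y_r|>(K/t)^r$. This is impossible, since $Y_r\subseteq X\cap B(v,2r)$.
\end{proof}

\begin{lemma}\label{lem:hall}
If the hypothesis of Lemma \ref{lem:exists} holds for all $v\in X$, then \textsc{Hall-BP}$(X,r)$ serves $X$ with load at most $K$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:exists}, each vertex of $X$ takes a structure of cost at most $K$. Suppose that $x$ and $x'$ both select $s$. Then $s$ belongs to both of their structures, so each of the two structures covers both $x$ and $x'$. Since each vertex takes the first structure that covers it, the two structures are equal. So all clients of $s$ follow one structure, and there are at most $K$ of them.
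\end{proof}

The procedure uses neither $K$ nor $t$. Taking $X=V$, $K=\lceil\alpha t\rceil$ and $r=\lceil\log_\alpha n\rceil$ gives the following by-product of the method, which needs large messages.

\begin{corollary}\label{cor:local}
For every $\alpha>1$ and every graph, if $n$ is known, then load at most $\lceil\alpha t\rceil$ can be achieved deterministically in $O(1+\log n/\log\alpha)$ rounds of the $\LOCAL$ model.
\end{corollary}

\section{Backup Placement in Graphs of Bounded Growth}
\label{sec:growth}
Let $G$ have growth $f$, where $f$ is non-decreasing and $f(r)=2^{o(r)}$. We may take $f$ to be integer-valued. The vertices know $f$, but not $n$ or $t$. Set
\[
b=f(2),\qquad T=b^2 2^b+b(b+1),
\]
and fix an integer $r\ge1$ with $T f(2r)<(1+1/b)^r$. These three constants depend only on $f$. The neighborhood independence of $G$ is at most $b$, and so $t\le b$.

Let $L$ be the set of vertices of degree less than $T$. Every subset of $L$ has an independent subset with at least a $1/T$ fraction of its vertices. Hence $G_L$ has maximum degree at most $Tb$, and for every $v\in V$,
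\begin{equation}\label{eq:volume}
|L\cap B(v,2r)|\le Tf(2r)<(1+1/b)^r\le \Bigl(\frac{t+1}{t}\Bigr)^r\le 2^r.
\end{equation}
Algorithm \ref{alg:growth} lists the five stages of the algorithm. We describe and analyze them in turn.

\begin{algorithm}[H]
\caption{Backup placement under bounded growth}\label{alg:growth}
\begin{algorithmic}[1]
\State Serve $L$ by \textsc{Hall-BP}$(L,r)$, and fix the capacities of all vertices.
\State Change selections so that every full vertex is paired, and every loaded vertex is served.
\State $R\gets$ \textsc{Propose}$(W,1,T)$, where $W$ is the set of unserved vertices.
\State Give every vertex of $R$ at least $b+1$ private served neighbors.
\State Let every vertex of $R$ select a private neighbor, moving one other backup if necessary.
\end{algorithmic}
\end{algorithm}

\paragraph{Stage 1.} By (\ref{eq:volume}) and Lemma \ref{lem:hall}, Procedure \textsc{Hall-BP}$(L,r)$ computes a partial placement $g:L\to V$ of load at most $t+1$. Each vertex now fixes its \emph{capacity} to be the maximum of $2$ and its load under $g$. All capacities are at most $t+1$. From now on a vertex is \emph{full} if its load equals its capacity.

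\paragraph{Stage 2.} We perform the following step $r$ times. In parallel, every full unpaired vertex that has a non-full client selects one such client, giving up its previous selection if it had one. After these $r$ steps, every unserved vertex that has a client selects one of its clients.

\begin{lemma}\label{lem:invariants}
After Stage 2, all vertices of $L$ are served, and the following conditions hold.
\begin{enumerate}
\item[(I1)] No load exceeds the capacity.
\item[(I2)] Every vertex of positive load is served.
\item[(I3)] Every full vertex is paired.
\end{enumerate}
\end{lemma}
\begin{proof}
A served vertex stays served. If $z$ selects its client $y$ in one of the $r$ steps, then $y$ does not move in that step, since it is not full. So $y$ and $z$ become paired, and neither moves again. The only vertex that can select $y$ in this way is the one that $y$ selects, so $y$ gains at most one client. Thus (I1) is preserved, and a vertex that is still unpaired has not gained any client.

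We claim that if $z$ is full and unpaired after $i\le r$ steps, then at least $2^i$ vertices $x$ satisfy $g^i(x)=z$, where $g^i$ is the $i$-fold iterate of $g$. This is trivial for $i=0$. Let $i\ge1$. As $z$ has gained no client, it was full and unpaired before step $i$, and all its clients $y$ at that time satisfy $g(y)=z$. There are at least two of them. They were all full, because $z$ did not move, and all unpaired, because they select the unpaired vertex $z$. By induction, each has at least $2^{i-1}$ preimages under $g^{i-1}$. These sets of preimages are disjoint, which proves the claim.

For $i=r$ the claim would give $2^r$ vertices in $L\cap B(z,r)$, contradicting (\ref{eq:volume}). So (I3) holds after the $r$ steps. Finally, a client of an unserved vertex is unpaired, and hence not full. If it is selected in the last operation, it gains one client and becomes paired. So that operation preserves (I1) and (I3), and establishes (I2).
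\end{proof}

\paragraph{Stage 3.} The set $W$ of unserved vertices is disjoint from $L$, and its vertices have load $0$. We run \textsc{Propose}$(W,1,T)$. Since all capacities are at least $2$, Lemma \ref{lem:propose}(b) shows that (I1)--(I3) still hold. The returned set $R$ is the set of all unserved vertices. By Lemma \ref{lem:propose}(c), each $v\in R$ can choose a set $P(v)\subseteq A_R(v)$ of exactly $T$ served neighbors.

\paragraph{Stage 4.} We now give some of the served vertices an \emph{owner} in $R$. Each served vertex $u$ forms a queue of the vertices $v\in R$ with $u\in P(v)$, in the order in which they are met going counterclockwise from $u$. By Lemma \ref{lem:arc} they are independent neighbors of $u$, so the queue has length at most $b$. We repeat the following $b$ times.
\begin{enumerate}
\item Each vertex with no owner and a nonempty queue sends its queue to the head of that queue.
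\item Each $v\in R$ groups the senders according to the \emph{set} $Q$ of vertices in their queue. It splits the group of $Q$ into \emph{batches} of exactly $|Q|$ senders, with fewer than $|Q|$ senders left over. In every batch, it makes each member of $Q$ the owner of a different sender.
\item Each sender that is left over deletes the head of its queue.
\end{enumerate}
At the end, every owned vertex notifies its owner. A vertex has at most one owner, and is adjacent to it.

\begin{lemma}\label{lem:own}
Every $v\in R$ owns at least $b+1$ vertices.
\end{lemma}
\begin{proof}
Let $U(v)=\{v'\in R\cap B(v,2): v\in A_R(v')\}$. This set is independent by Lemma \ref{lem:arc}, so $|U(v)|\le b$. Suppose that $v'$ stands behind $v$ in the queue of $u$. Then, going clockwise from $v'$, we meet $v$ before $u$. Since $u\in A_R(v')$, also $v\in A_R(v')$. Moreover, $u$ is adjacent to both $v$ and $v'$. Hence $v'\in U(v)$.

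It follows that a queue with head $v$ consists of $v$ and a subset of $U(v)$. So in each repetition $v$ forms at most $2^b$ groups, and at most $b2^b$ vertices delete $v$ from their queues. In total, at most $b^22^b$ vertices of $P(v)$ ever delete $v$.

In each repetition, every sender either gets an owner or shortens its queue. So at the end, every vertex without an owner has an empty queue. Therefore at least $T-b^22^b=b(b+1)$ vertices of $P(v)$ were put in batches while $v$ was in their queues. A batch has at most $b$ vertices, so these vertices lie in at least $b+1$ batches. Each of these batches gives one vertex to $v$.
\end{proof}

\paragraph{Stage 5.} In this stage, ``full'' refers to the loads at the start of the stage. Each full vertex $u$ has at least two clients. It chooses a client $w(u)$ other than the vertex that $u$ itself selects. Then $w(u)$ is unpaired, and so it is not full, by (I3). Different full vertices $u$ have different clients $w(u)$. Two steps follow.

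In \emph{Step A}, every $v\in R$ that owns a non-full vertex selects one such vertex.

In \emph{Step B}, every other $v\in R$ takes $b+1$ vertices $u_0,\dots,u_b$ that it owns, all of them full, and acts according to the following cases.
\begin{itemize}
\item[(B1)] Some $w(u_i)$ was selected in Step A, by a vertex $y\in R$. For one such $i$, the vertex $w(u_i)$ moves its backup from $u_i$ to $y$, and $v$ selects $u_i$.
\item[(B2)] No $w(u_i)$ was selected in Step A. The $b+1$ distinct vertices $w(u_0),\dots,w(u_b)$ lie in $B(v,2)$, so two of them, $w(u_i)$ and $w(u_j)$, are adjacent. For one such pair, $w(u_i)$ moves its backup from $u_i$ to $w(u_j)$, and $v$ selects $u_i$.
\end{itemize}

\begin{lemma}\label{lem:absorb}
After Stage 5, all vertices are served, and no load exceeds the capacity.
\end{lemma}
\begin{proof}
Only the owner of $u$ can ask $w(u)$ to move. So the moves do not conflict, and every vertex ends with one selected neighbor. We check the loads of three kinds of vertices.

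A full vertex $u$ gains a client only when its owner selects it in Step B, and then it loses $w(u)$.

A vertex $y\in R$ starts with load $0$, by (I2). It can be selected only in case (B1), by the vertex that $y$ selected in Step A. So its load is at most $1$.

Let $x\notin R$ be non-full. In Step A it can be selected only by its owner. In Step B it can be selected only in case (B2). This requires that $x$ was not selected in Step A and that $x=w(u)$ for some $u$, and the move must be requested by the owner of this unique $u$. So $x$ gains at most one client in total.
\end{proof}

We are ready to state our main result.

\begin{theorem}\label{thm:growth}
Let $f$ be a non-decreasing function with $f(r)=2^{o(r)}$. There is a deterministic $\CONGEST$ algorithm that computes a backup placement of load at most $t+1$ in every graph of growth $f$. Its number of rounds depends only on $f$.
\end{theorem}
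\begin{proof}
The load bound follows from Lemma \ref{lem:absorb}, as all capacities are at most $t+1$. It remains to count rounds. In Stage 1, vertices collect balls of radius $4r+2$ in $G_L$. This graph has degree at most $Tb$, so a ball is described by a constant number of IDs. Stages 2 and 3 take $O(r)$ and $O(T)$ rounds. Stage 4 consists of $O(b)$ exchanges of at most $b$ IDs per edge.

In Step B, the vertex $v$ learns the ID of $w(u_i)$ from $u_i$, and sends the list of all $b+1$ IDs through $u_i$ to $w(u_i)$. The latter replies whether it was selected in Step A, and which vertices on the list are its neighbors. Then $v$ sends its decision along the same path. Since $u_i$ has only one owner, each edge carries $O(b)$ IDs. Hence every stage takes a number of rounds that depends only on $f$.
\end{proof}

\section{Backup Placement in Graphs of Bounded Depth-$h$ Independence}
\label{sec:depth}
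Let $S(m,h)$ be the rooted tree with levels $0,\dots,2h-1$, in which every vertex on an even level has $m$ children, and every vertex on an odd level other than the last has one child. Vertices on even levels are called \emph{centers}. An \emph{$(m,h)$-star tree} in $G$ is a subgraph isomorphic to $S(m,h)$, in which the $m$ children of each center are independent in $G$. The \emph{depth-$h$ independence} $c_h(G)$ is the largest $m$ for which $G$ contains an $(m,h)$-star tree, or $0$ if there is none.

An $(m,1)$-star tree is an induced star. So $c_1(G)$ is the neighborhood independence, and clearly $c_{h+1}(G)\le c_h(G)$. The gap can be unbounded. Call a vertex a \emph{hub} if it has more than $c$ independent neighbors. The $c+2$ centers of a $(c+1,2)$-star tree are hubs within distance $2$ of the root. Thus $c_2(G)\le c$ whenever each ball of radius $2$ has at most $c+1$ hubs, however large their independence is.

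Assume that $c_h(G)\le c$, where $c\ge1$, and that the vertices know $c$, $h$, and a polynomial upper bound on $n$. Put $m=c+1$, so that $G$ has no $(m,h)$-star tree. Let $M=1+m+\dots+m^{h-1}\le 2m^{h-1}$ be the number of centers of $S(m,h)$. The algorithm starts by computing $X=\textsc{Propose}(V,m,M)$. This serves $V\setminus X$ with load at most $m+1$.

\begin{lemma}\label{lem:independent}
The set $X$ is independent.
\end{lemma}
\begin{proof}
If $x$ and a neighbor of $x$ are both in $W$ at the end of phase $j$, then $x$ proposed in phase $j$ and was rejected. In that case $p_j(x)$ accepted exactly $m$ proposals in phase $j$.

Suppose that $v\in X$ has a neighbor in $X$. Number the centers of $S(m,h)$ by $M,M-1,\dots,1$ in breadth-first order. We map center $i$ to a vertex that accepted $m$ proposals in phase $i$, and its children to the $m$ accepted vertices. The root is mapped to $p_M(v)$. Suppose that center $i$ is mapped to $u$, that a child of it is mapped to $x$, and that the center below this child has number $j<i$. Both $x$ and $u$ were in $W$ at the end of phase $j$, so we can map center $j$ to $p_j(x)$.

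The images of center $i$ and of its children are $m+1$ distinct vertices, which all leave $W$ in phase $i$. So the map is injective. By Lemma \ref{lem:propose}(a), its image is an $(m,h)$-star tree, a contradiction.
\end{proof}

To serve $X$ we use the greedy procedure in Algorithm \ref{alg:fill}. For $X'\subseteq X$ and $K\geq1$, it takes $O(hM)$ rounds with one-bit messages, and each vertex accepts at most $hK$ requests.

\begin{algorithm}[H]
\caption{Greedy placement in epochs}\label{alg:fill}
\begin{algorithmic}[1]
\Procedure{Fill}{$X',K$}
\State Each $x\in X'$ lists $\min(\deg(x),M)$ of its neighbors.
\For{epoch $i=1,\dots,h$}
\For{$j=1,\dots,M$}
\State Each $x\in X'$ not yet accepted sends a request to its $j$-th listed neighbor, if any.
\State Each vertex accepts as many requests as it can, up to a total of $K$ in this epoch.
\EndFor
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

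Let $C_i(u)$ be the set of vertices accepted by $u$ in epoch $i$, and call $u$ \emph{$i$-saturated} if $|C_i(u)|=K$. The sets $C_i(u)$ are pairwise disjoint. By Lemma \ref{lem:independent}, they are independent, and saturated vertices lie outside $X$. We will use the following fact.
\begin{equation}\label{eq:sat}
\text{If $x\in X'$ is not accepted in epochs $1,\dots,i$, then all its listed neighbors are $i$-saturated.}
\end{equation}
Let $X_1$ be the set of vertices of $X$ of degree at least $M$, and let $X_2=X\setminus X_1$.

\begin{lemma}\label{lem:rich}
In \textsc{Fill}$(X_1,m)$, all vertices of $X_1$ are accepted.
\end{lemma}
\begin{proof}
Otherwise, by (\ref{eq:sat}), some vertex is $h$-saturated. Starting from it, we embed $S(m,h)$ from the top down. Each center on level $2k$ is mapped to a new $(h-k)$-saturated vertex $u$, and its children are mapped to $C_{h-k}(u)$. If $k<h-1$, then by (\ref{eq:sat}) each $x\in C_{h-k}(u)$ has $M$ neighbors that are $(h-k-1)$-saturated. When we come to the center below $x$, fewer than $M$ centers have been embedded, so one of these neighbors is new. The result is an $(m,h)$-star tree, a contradiction.
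\end{proof}

\begin{lemma}\label{lem:poor}
If $K\ge(m+1)t$, then in \textsc{Fill}$(X_2,K)$ all vertices of $X_2$ are accepted.
\end{lemma}
\begin{proof}
For each vertex $u$ that is saturated in some epoch, let $\ell(u)$ be the last such epoch, and let $C(u)=C_{\ell(u)}(u)$. For any set $A$ of these vertices,
\[
\Bigl|\opt\Bigl(\bigcup_{u\in A}C(u)\Bigr)\Bigr|\ge K|A|/t\ge(m+1)|A|.
\]
By Hall's theorem, we can mark $m+1$ vertices in every set $C(u)$, so that $\opt$ is injective on the set of all marked vertices. For each marked $x\in C(u)$, draw a directed edge from $u$ to $\opt(x)$, with label $x$. In the resulting digraph all in-degrees are at most $1$. Vertices of $X_2$ list all their neighbors. So by (\ref{eq:sat}), if $\ell(u)\ge2$, then every edge from $u$ leads to a saturated vertex $u'$ with $\ell(u')\ge\ell(u)-1$.

Suppose that some vertex of $X_2$ is never accepted. Then there is a vertex $u_0$ with $\ell(u_0)=h$. Delete the edge entering $u_0$, if there is one. The vertices reachable from $u_0$ now form a tree rooted at $u_0$. By induction, a vertex $u$ at depth $k\le h-1$ in this tree has $\ell(u)\ge h-k\ge 1$, and so has at least $m$ outgoing edges. Going from the root down to depth $h-1$, keep exactly $m$ outgoing edges of each vertex reached. Take these vertices as centers, and the labels of their kept edges as their children. This is an $(m,h)$-star tree, a contradiction.
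\end{proof}

\begin{theorem}\label{thm:depth}
Let $c,h\ge1$ and $c_h(G)\le c$, and suppose that the vertices know $c$, $h$, and a polynomial upper bound on $n$. Then a backup placement of load at most $6h(c+2)t$ can be computed deterministically in $O(h(c+1)^{h-1})$ $\CONGEST$ rounds.
\end{theorem}
\begin{proof}
After computing $X$, we run \textsc{Fill}$(X_1,m)$, and each vertex of $X_1$ selects the vertex that accepted it. We then run \textsc{Fill}$(X_2,(m+1)\tau)$ for $\tau=1,2,4,\dots$, up to the first power of two above the bound on $n$. These $O(\log n)$ executions use one-bit messages, so they can run simultaneously. Each vertex of $X_2$ follows the execution with the smallest $\tau$ in which it was accepted. The total time is $O(hM)$.

Let $\tau^*$ be the power of two with $t\le\tau^*<2t$. By Lemmas \ref{lem:rich} and \ref{lem:poor}, all vertices are served, and only executions with $\tau\le\tau^*$ are followed. So the load is at most
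\[
(m+1)+hm+h(m+1)(1+2+\dots+\tau^*)\le 6h(m+1)t.\qedhere
\]
\end{proof}

\section{Lower Bounds}
The bounds in this section hold in the $\LOCAL$ model, even if the vertices know $n$ and $t$. We begin with the standard parity argument, which shows that the additive error in Theorem \ref{thm:growth} is needed. Note that paths are unit disk graphs.

\begin{lemma}\label{lem:exact}
Computing an optimal backup placement on paths, with probability at least $2/3$, requires $\Omega(n)$ rounds.
\end{lemma}
\begin{proof}
Let $n$ be even, so that $t=1$. A placement of load $1$ is a permutation of the vertices, and on a path all its cycles have length $2$. So it is the unique perfect matching. The vertex $v_{n/2}$ has different partners in the paths $v_1v_2\cdots v_n$ and $v_2\cdots v_nv_1$, but cannot distinguish between them in $n/2-3$ rounds. On one of the two paths it errs with probability at least $1/2$.
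\end{proof}

We turn to approximate solutions. We may assume that every vertex always selects some neighbor.

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $k\ge2$, and let $n\ge4d^k$ be even. There is an $n$-vertex tree of maximum degree $d$, with $t=1$, such that every algorithm of at most $2k-3$ rounds has expected load at least $d/2$ on it, for some assignment of IDs.
\end{theorem}
\begin{proof}
Take the tree with root $z$ in which all leaves are at depth $k$, and all other vertices have degree $d$. Subdivide every edge once. The number of vertices is now odd and less than $4d^k$. Attach to one leaf $a$ a path with an odd number of new vertices, so that there are $n$ vertices in total. This path together with $a$ has a perfect matching. Match every other original vertex to the next vertex on its way to $a$. We obtain a perfect matching of the tree, so $t=1$.

Assign the IDs $1,\dots,n$ uniformly at random, and let each vertex number its ports by the IDs of its neighbors. Let $x$ be a neighbor of $z$. The nearest original leaf is at distance $2k-1$ from $x$. So the ball $B(x,2k-2)$ has an automorphism that fixes $x$ and exchanges its two neighbors. The output of $x$ depends only on this ball, with its IDs and random bits, and their distribution is invariant under the automorphism. Thus $x$ selects $z$ with probability $1/2$. The expected load of $z$ is therefore $d/2$, and it is at least $d/2$ for some fixed assignment of IDs.
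\end{proof}

These trees have neighborhood independence $d$. Hence, for every fixed $h$, the linear dependence on $c$ in Theorem \ref{thm:depth} is optimal for constant-time algorithms. Also, Theorem \ref{thm:growth} cannot be extended to all graphs of bounded neighborhood independence.

\begin{corollary}\label{cor:lower}
For $\alpha\ge2$, computing an $\alpha$-backup placement on trees, with probability at least $2/3$, requires $\Omega(\log n/\log\alpha)-O(1)$ rounds.
\end{corollary}
\begin{proof}
Let $d=\lfloor6\alpha\rfloor+1$ and $k=\lfloor\log_d(n/4)\rfloor$, with $n$ even. We may assume that $k\ge2$. On the tree of Theorem \ref{thm:lower} the load never exceeds $d$. So the expected load of the algorithm is at most $\alpha+d/3<d/2$, and it needs more than $2k-3$ rounds.
\end{proof}

By Corollary \ref{cor:local}, this bound is tight in the $\LOCAL$ model. Finally, we combine it with Theorem \ref{thm:depth}.

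\begin{corollary}\label{cor:dichotomy}
Let $\mathcal F$ be a family of graphs that is closed under taking subgraphs. If some $S(m,h)$ is not in $\mathcal F$, then an $O(1)$-backup placement can be computed on $\mathcal F$ deterministically in $O(1)$ $\CONGEST$ rounds, given a polynomial bound on $n$. Otherwise $\Omega(\log n)$ rounds are required, even for randomized $\LOCAL$ algorithms. For a minor-closed family, the first case holds exactly when the family has bounded pathwidth.
\end{corollary}
\begin{proof}
If $S(m,h)\notin\mathcal F$, then $c_h(G)<m$ for all $G\in\mathcal F$, and Theorem \ref{thm:depth} applies. Each tree of Theorem \ref{thm:lower} is a subgraph of $S(d,h)$ for large enough $h$. So if $\mathcal F$ contains every $S(m,h)$, the proof of Corollary \ref{cor:lower} applies to $\mathcal F$.

Every forest is a minor of some $S(m,h)$. So a minor-closed family omits some $S(m,h)$ if and only if it omits some forest. By the theorem of Robertson and Seymour \cite{RS}, a minor-closed family omits some forest if and only if it has bounded pathwidth.
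\end{proof}

\end{document}
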